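# Prediction-based discovery with a square-root number of labels

Claude

*Autonomous unpublished manuscript*

*Keywords:* false discovery rate, machine learning, moment problem, prediction-based inference, seemingly unrelated regression

## Abstract

Prediction-based (PB) inference combines machine learning-imputed outcomes with a few gold-standard labels and stays valid however poor the predictions are. For a single parameter, the semiparametric efficiency bound limits the saving in labels to a constant factor. We show that this limit does not apply to screening many covariates for association. With $p$ covariates whose effects are of order $p^{-1/2}$, the Benjamini–Hochberg procedure needs of order $p$ labels, whichever PB estimator supplies its p-values. We give a procedure that needs just over $\sqrt p$. It controls the false discovery proportion in finite samples, with no assumption on the predictions. We then find the largest fraction of covariates that any valid procedure can discover in a Gaussian polygenic model. This fraction changes at $p^{1/2},p^{3/4},p^{5/6},\dots$ labels, and between these thresholds it is given by a Chebyshev–Markov moment bound. With abundant unlabeled data, our procedure attains it in every phase.

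## 1 Introduction

Biobanks hold genotypes for hundreds of thousands of people but measure expensive phenotypes on only a few. A machine learning (ML) model can impute the phenotype for everyone, but a variant associated with the prediction need not be associated with the phenotype. PB inference uses the measured outcomes to guard against this error [1–5], and genetic discovery is one of its main applications [6, 7].

Gronsbell et al. [1] adapt the Chen–Chen (`CC`) estimator [4] to this setting. They show that it is asymptotically at least as efficient as the labeled-only estimator, and they connect it to seemingly unrelated regression (SUR). Their analysis also shows where progress on estimators must stop, since no regular estimator beats the semiparametric efficiency bound [8, 9]. In Gaussian SUR, a residual correlation $\rho$ between outcome and prediction multiplies the effective number of labels by at most $1/(1-\rho^2)$. This factor is regarded as the fundamental limit on what predictions can offer [10].

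An association study, however, reports a list of discoveries, and asks only that most of the list be right. Predictions can propose the list, so the labels only have to check it. We show that checking is cheaper than testing by a polynomial factor, and we determine its exact cost.

We make four contributions. First, we show that applying the Benjamini–Hochberg procedure to individually valid PB p-values requires of order $p$ labels. Second, we introduce a procedure, `CERT`, that certifies groups of discoveries through the moments of their effects. It is valid in finite samples under a covariance bound alone. Third, we show that it can discover a positive fraction of the covariates once the number of labels $n$ satisfies $n/\sqrt p\to\infty$. Fourth, we prove a matching lower bound for all procedures, which covers every sequence $n=o(p)$, including the critical scales.

Section 2 sets up the problem and Section 3 analyzes existing methods. Section 4 presents `CERT`, and Section 5 gives the phase diagram (Theorem 4), which is the main result. Section 6 discusses related work and Section 7 concludes. All proofs are in the Appendix.

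## 2 Problem set-up

### 2.1 Notation & parameters of interest

Let $Y$ be an outcome, $X\in\mathbb R^p$ a vector of covariates, and $\hat Y$ the output of a pre-trained model. We observe $n$ labeled units $(X,Y,\hat Y)$ and $N$ independent unlabeled units $(X,\hat Y)$. If labels are missing completely at random, we condition on the labeling indicators.

We want the signs of the coordinates of $\beta=\mathbb E\,U$, where $U\in\mathbb R^p$ can be computed from labeled data. For standardized covariates, $U=XY$ gives the marginal regression slopes. More generally, if a scalar parameter is the root of a strictly decreasing estimating equation, its sign is that of the equation at zero. We may then take $U_j=\phi_j(Y,X;0)$, where $\phi_j$ is the estimating function.

The predictions enter through side information $W_j\in\mathbb R^k$ on each covariate. The leading choice is the naive estimate of $\gamma_j=\mathbb E(X_j\hat Y)$ from the unlabeled data, suitably scaled. Validity needs one condition.

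**C.1.** The vectors $U_1,\dots,U_n$ are iid and independent of $(W_1,\dots,W_p)$, and $\mathrm{Var}(U_i)\preceq\sigma^2I_p$ for a known $\sigma$.

A procedure returns $d\in\{-1,0,1\}^p$, where $d_j\ne0$ is a claim about the sign of $\beta_j$. The claim is false if $\beta_j\in C_{d_j}$, where $C_1=(-\infty,0]$ and $C_{-1}=[0,\infty)$. The number of discoveries and the false discovery proportion are

$$D=\#\{j:d_j\neq0\},\qquad \mathrm{FDP}=\frac{\#\{j:d_j\ne0,\ \beta_j\in C_{d_j}\}}{\max(D,1)}.$$

The FDP thus counts both true nulls and wrong signs. Theorems 1–4 also hold, with the same proofs, if only true nulls are counted and $C_{\pm1}$ is replaced by $\{0\}$ throughout.

**Remark 1.** For bounded data, the variance bound can be obtained from the data. Let $Y\in[0,1]$, $X\in[0,1]^p$ and $\Sigma=\mathrm{Var}(X)$. Pair the labeled units and set $U=(X-X')(Y-Y')/2$. Then $\beta=\mathrm{Cov}(X,Y)$ and $\mathrm{Var}(U)\preceq\Sigma/2$. Let $\hat\Sigma$ be the average of $(X-X')(X-X')^\top/2$ over $M$ unlabeled pairs. The multiplicative Chernoff bound along the top eigenvector of $\Sigma$ gives

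$$\lambda_{\max}(\Sigma)\le\max\{2\lambda_{\max}(\hat\Sigma),\ 4p\log(1/\delta_0)/M\}$$

with probability at least $1-\delta_0$. Using this bound adds $\delta_0$ to the error probability in Theorem 1.

### 2.2 A benchmark model

To compare procedures we use the SUR model [11, 12] that underlies [6] and is revisited in [1]:

$$Y=X^\top\beta+\epsilon,\qquad \hat Y=X^\top\gamma+\epsilon',\qquad X\sim N(0,I_p).\tag{1}$$

The errors are centered, jointly normal with nonsingular covariance, and independent of $X$. Write $\epsilon=\omega\epsilon'+e$, where $e\sim N(0,\sigma_e^2)$ is independent of $\epsilon'$. The coefficient $\omega$ is the weight used by `CC`.

Let $\mathcal M$ be the class of all laws (1) with $\mathrm{Var}(Y)\le\bar v$, for a known constant $\bar v$. Since $\mathrm{Var}(XY)=\mathrm{Var}(Y)I_p+\beta\beta^\top$, condition C.1 holds on $\mathcal M$ with $\sigma^2=2\bar v$.

Error control is required at every law in $\mathcal M$, so no relation between $\beta$ and $\gamma$ may be assumed. Power is measured in the *polygenic model*, where the error covariance is fixed and

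$$(\beta_j,\gamma_j)=p^{-1/2}(\theta_j,\eta_j),\qquad(\theta_j,\eta_j)\overset{\text{iid}}\sim G.\tag{2}$$

We assume that $\mathbb Ee^{c|\theta|}<\infty$ for some $c>0$, that $\mathbb E\eta^2<\infty$, and that $\mathbb E\theta^2+\mathrm{Var}(\epsilon)<\bar v$. The law $G$ is otherwise arbitrary and may have an atom at the origin. All limits are taken as $p\to\infty$.

## 3 Asymptotic analysis of existing PB methods

The usual analysis computes a PB p-value $P_j$ for each covariate and corrects for multiplicity. We also allow weights $\pi_j\ge0$, computed from the unlabeled data, with $\sum_j\pi_j=p$. The weighted Benjamini–Hochberg procedure [13, 14] at level $\alpha<1$ rejects only those $j$ with $P_j\le\alpha\pi_jD/p$.

**Proposition 1** (Limit of one-at-a-time testing). *Suppose that $\mathbb P(P_j\le t\pi_j)\le t\,\mathbb E\pi_j$ for all $t\ge0$ at every law in $\mathcal M$ with $\beta_j=0$. Then at every law in $\mathcal M$,*

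$$\frac1p\sum_{j=1}^p\mathbb P(P_j\le t\pi_j)\le t+\frac{\|\beta\|}{2\sigma_e}\sqrt{\frac np}.$$

*Consequently, if $n=o(p)$ in the polygenic model, the fraction $D/p$ discovered by the weighted Benjamini–Hochberg procedure cannot converge in probability to a positive constant.*

This holds for any estimator and any amount of unlabeled data. Efficient use of the predictions only replaces $\mathrm{Var}(\epsilon)$ by $\sigma_e^2$. To do better, a procedure must report covariates about which the labels individually say almost nothing.

## 4 The `CERT` procedure

### 4.1 Certifying one group

Suppose the side information suggests that the effects in a set $A$ of size $s$ are positive. Let $m_l=s^{-1}\sum_{j\in A}\beta_j^l$. If $m_1>0$, the Cauchy–Schwarz inequality shows that at most a fraction $1-m_1^2/m_2$ of these claims are false.

If the effects have size $\tau$, testing one of them takes about $\sigma^2/\tau^2$ labels. Estimating $m_1$ and $m_2$ takes only about $\sigma^2/(\tau^2\sqrt s)$. Higher moments cost more labels and give sharper bounds.

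Fix an order $r$ with $1\le r\le n/2$ and an error probability $\delta'$. For $1\le l\le2r$ and $t\ge0$, define

$$\hat m_l=\frac1s\sum_{j\in A}\binom nl^{-1}\sum_{i_1<\dots<i_l}U_{i_1j}\cdots U_{i_lj},$$

$$V_l(t)=\sum_{c=1}^l\binom lc^2\binom nc^{-1}\sigma^{2c}\,t^{2(l-c)}\,s^{-\min\{1,\ 2-(l-c)/r\}},\qquad e_l(t)=\sqrt{\frac{2rV_l(t)}{\delta'}}.$$

The statistic $\hat m_l$ is unbiased, and its variance is at most $V_l(t)$ at $t=m_{2r}^{1/(2r)}$. We bound this unknown value by

$$\bar t=\sup\{t\ge0:\ t^{2r}-e_{2r}(t)\le\hat m_{2r}\},\qquad\sup\emptyset=0.$$

The *certificate* for assigning the sign $d$ to all of $A$ is the positive part of

$$\inf\Big\{a_0+\sum_{l=1}^{2r}\big(a_l\hat m_l+|a_l|\,e_l(\bar t)\big):\ \sum_{l=0}^{2r}a_lz^l\ge\mathbf 1(z\in C_d)\ \text{ for all }z\in\mathbb R\Big\}.\tag{3}$$

The $\hat m_l$ are averages of elementary symmetric polynomials and take $O(nsr)$ operations. Problem (3) is a semidefinite program with matrices of order $O(r)$ [15].

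### 4.2 Choosing the discoveries

Fix $\alpha,\delta\in(0,1)$ and draw an offset $\xi$ uniformly from $[0,1]^k$. For all integers $1\le b,r\le\log p$ with $2r\le n$, form a list in three steps.

1. Cut the cube $\xi+[-b,b)^k$ into cells of side $2^{-b}$, and treat its complement as one more cell. Give each $j$ an independent uniform tag in $\{1,\dots,2^b\}$. Put indices in the same group if they have the same tag and their $W_j$ lie in the same cell. Let $K_b$ be the number of nonempty groups.
2. Compute both certificates for each group, with $\delta'=\delta2^{-b-r}/K_b$. Keep the sign with the smaller certificate.
3. Sort the groups by increasing certificate. Take the longest initial run whose size-weighted average certificate is at most $\alpha$.

`CERT` reports the longest of these lists.

**Theorem 1** (Finite-sample validity). *Under C.1, `CERT` satisfies $\mathbb P(\mathrm{FDP}>\alpha)\le\delta$ for all $n$, $p$ and $\beta$ and for arbitrary predictions. Running it at level $\alpha-\delta$ therefore gives $\mathbb E(\mathrm{FDP})\le\alpha$.*

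### 4.3 Power

For a probability measure $F$ on $\mathbb R$ with $2r$ finite moments, define

$$\Lambda_r(F)=\min_{d=\pm1}\ \inf\Big\{\int P\,dF:\ P\text{ a polynomial},\ \deg P\le2r,\ P\ge\mathbf 1_{C_d}\Big\}.$$

This is the smallest sign error rate that can be deduced from the first $2r$ moments of $F$. If $F$ has mean $m$ and variance $v$, then $\Lambda_1(F)=v/(v+m^2)$, with $0/0=1$. We also put $\Lambda_\infty(F)=\min_dF(C_d)$.

Given a joint law $G$ of $(\theta,W)$, let $G_w$ be the law of $\theta$ given $W=w$. For a random variable $\lambda$ with quantile function $Q_\lambda$, let $\mathrm{LM}_x(\lambda)=x^{-1}\int_0^xQ_\lambda(u)\,du$ be the mean of its lowest fraction $x$. Define

$$\alpha_r(x)=\mathrm{LM}_x\{\Lambda_r(G_W)\},\qquad 0<x\le1,\quad1\le r\le\infty.\tag{4}$$

The value $\alpha_\infty(x)$ is the error rate of a Bayesian oracle that knows $G$, sees the $W_j$, and reports the best fraction $x$ of covariates.

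**C.2.** For some scale $\tau=\tau_p>0$, the empirical law of $(\beta_j/\tau,W_j)$ converges weakly in probability to $G$, and $p^{-1}\sum_j(\beta_j/\tau)^{2r}\to\mathbb E\theta^{2r}<\infty$ in probability.

The parameters may be random here, in which case C.1 is assumed conditionally on them.

**Theorem 2** (Power of `CERT`). *Fix $r\ge1$ and assume C.1 and C.2. Suppose that $n\ge2r$ and*

$$n\,\delta\,\tau^2p^{1/(2r)}/\sigma^2\to\infty,$$

*where $\delta$ may depend on $p$. If $\alpha>\alpha_r(x)$, then $D/p\ge x-o_P(1)$.*

The procedure is not told $G$ or $r$. Neither theorem assumes a linear model, normality or independent covariates.

**Example 1** (Non-differential misclassification). Let $Y$ and $\hat Y$ be binary, with $\hat Y$ independent of $X$ given $Y$. Gronsbell et al. [1] single out this case as one where their comparison of estimators does not apply. Here $\mathrm{Cov}(X,\hat Y)=c\,\mathrm{Cov}(X,Y)$, where $c$ is sensitivity plus specificity minus one.

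Suppose that $c\neq0$ and that there are enough unlabeled data for C.2 to hold with $W=c\theta$. Then $\Lambda_1(G_W)=\mathbf 1(\theta=0)$. With $r=1$, Theorem 2 already gives the fraction $\min\{1,\mathbb P(\theta\ne0)/(1-\alpha)\}$, which is what one could report if $\beta$ were known. The classifier may be barely better than chance, and `CERT` remains valid if its errors turn out to be differential.

## 5 Optimality of `CERT`

We return to the polygenic model (1)–(2) and compute $\alpha_r$ with $W=\eta$. We also set

$$\alpha_0(x)=1-R^2,\qquad R^2=\frac{\mathbb E\{\mathbb E(\theta\mid\eta)^2\}}{\mathbb E\theta^2+\sigma_e^2}.$$

Here $R^2$ is the share of the variance of $Y-\omega\epsilon'$ explained by the best polygenic score built from $\gamma$.

**Theorem 3** (Lower bound). *Let $N$ be arbitrary. Suppose either that $0\le r<\infty$ and $n=O(p^{1-1/(2r+2)})$, or that $r=\infty$ and $n=o(p)$. Let $\alpha<\alpha_r(x)$ and consider any sequence of possibly randomized procedures.*

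*(a) If $\mathbb P(D\ge xp)\to1$ in the polygenic model, then $\sup_{\mathcal M}\mathbb P(\mathrm{FDP}>\alpha)\to1$.*

*(b) If $n=o(p^{1-1/(2r+2)})$ or $r=\infty$, then in the polygenic model*

$$\mathbb P(D\ge xp)\le\sup_{\mathcal M}\mathbb P(\mathrm{FDP}>\alpha)+o(1).$$

The bound applies even to procedures designed with knowledge of $G$.

Call a fraction $x>0$ *attainable* at level $\alpha$ if some sequence of procedures is valid throughout $\mathcal M$ and has $D/p\ge x-o_P(1)$ in the polygenic model. Validity may mean $\mathbb E(\mathrm{FDP})\le\alpha$, or $\mathbb P(\mathrm{FDP}>\alpha)\le\delta$ for a fixed $\delta\in(0,1)$. The answer is the same for both.

**Theorem 4** (Phase diagram). *Let $n=o(p)$ and $N/p\to\infty$. Put*

$$r=\sup\{l\ge1:\ n/p^{1-1/(2l)}\to\infty\},$$

*where $l$ ranges over the integers and $r=0$ if the set is empty.*

*(a) If $r=0$ and $R^2<1-\alpha$, no positive fraction is attainable.*

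*(b) If $1\le r\le\infty$, then $x$ is attainable when $\alpha>\alpha_r(x)$ and is not attainable when $\alpha<\alpha_r(x)$. In the first case it is attained by `CERT` with $U=XY$ and $W_j=\sqrt p\,\hat\gamma_j$, where $\hat\gamma$ is the average of $X\hat Y$ over the unlabeled units.*

In particular, if $\alpha_r(x)<\alpha<\alpha_{r-1}(x)$, then

$$x\text{ is attainable}\iff n/p^{1-1/(2r)}\to\infty.$$

The gain comes from the predictions. If $\theta$ is symmetric and independent of $\eta$, then $\alpha_\infty(x)\ge1/2$, so no positive fraction is attainable at a level below $1/2$ with $n=o(p)$.

**Example 2** (Normal effects). Let $G$ be centered normal with genetic correlation $\rho_g$, where $0<|\rho_g|<1$. Put $z=|\rho_g\eta|/\{\mathrm{sd}(\eta)(1-\rho_g^2)^{1/2}\}$. Then

$$\Lambda_1=\frac1{1+z^2},\qquad\Lambda_2=\frac2{3+z^4}\ \ (z\ge1),\qquad\Lambda_\infty=\Phi(-z).$$

Since $\alpha_1(x)\to0$ as $x\to0$, any nonzero genetic correlation yields a positive fraction of discoveries once $n/\sqrt p\to\infty$. This remains true if $N/p$ has a finite positive limit, because the noise in $\hat\gamma$ only reduces the correlation (Appendix A.5).

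For $\rho_g=0.9$ and $\alpha=0.1$, numerical integration of (4) gives the following values.

| Number of labels | Supremum of attainable fractions |
|---|---|
| $n=O(p^{1/2})$ | $0$ |
| $p^{1/2}\ll n=O(p^{3/4})$ | $0.29$ |
| $p^{3/4}\ll n=O(p^{5/6})$ | $0.53$ |
| $n=p^{1-o(1)}$ and $n=o(p)$ | $0.87$ |

Proposition 1 applies in every row, so the usual analysis cannot converge to a positive fraction in any of them. By Lemma 2 below, $\alpha_r(x)>\alpha_\infty(x)$ for every finite $r\ge1$ in this example, while $\alpha_r(x)\downarrow\alpha_\infty(x)$. Infinitely many of the transitions are therefore strict.

## 6 Related literature

### 6.1 Multiple testing with side information

Weighted and covariate-adaptive procedures [14, 16] are valid for arbitrary side information, but they draw their power from small individual p-values. Empirical Bayes and multi-trait methods [17, 18] borrow far more strength, but their error rates rely on a model for the effects. The gap between $\alpha_r$ and $\alpha_\infty$ is the price of dropping that model.

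Confidence bounds for the FDP of selected sets are developed in [19, 20]. Loper et al. [21] bound sign errors by the rate of sign disagreement with a validation sample. That rate tends to $1/2$ for the weak signals considered here.

### 6.2 Learning about a population of weak effects

The closest precedent is Brennan, Vinayak and Jamieson [22]. They give conservative estimates of the number of non-null effects from independent, underpowered test statistics. For a two-point distribution of effects, they obtain matching bounds on the scale of our first threshold. They use the count to plan a larger experiment. We use side information to turn such counts into discoveries, and we find the exact optimum at every threshold for a general $G$.

Moment estimators for populations of parameters are studied in [23, 24]. The $\sqrt p$ scale for detecting or estimating $\|\beta\|^2$ is also known [25, 26]. Armstrong, Kolesár and Plagborg-Møller [27] use worst-case moment bounds to build intervals with average coverage. That verification can be cheaper than learning is the theme of [28].

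### 6.3 Lower bounds by moment matching

Moment-matched priors are a standard device [29], and Carpentier and Verzelen [30] use them for sparsity testing in regression. Fan, Shen, Wang and Wu [31] estimate the distribution of regression coefficients by the method of moments from a sub-linear number of observations. Their lower bound exchanges moment-matched coefficients one at a time.

In our problem, adding the costs of $p$ such exchanges would lose a factor $\sqrt p$ and misplace every threshold. Lemma 3 instead moves all coefficients and the noise variance together, and gives contiguity at the critical scale itself.

## 7 Discussion

Predictions save a constant factor in labels when the goal is to estimate one parameter. They can save a factor of nearly $\sqrt p$ when the goal is a mostly correct list, and this requires no trust in the ML model. The two savings can be combined: $W_j$ may include a `CC` statistic computed from a separate set of labeled units. For sparse effects, `CERT` can be applied to a shortlist chosen from the unlabeled data, with $p$ replaced by the length of that list.

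The results have several limits. The guarantee concerns the list as a whole, and Proposition 1 shows that it cannot be strengthened to individual claims. The lower bound is proved in the Gaussian polygenic model, and it matches the upper bound exactly when $N/p\to\infty$. We have not resolved the boundary $\alpha=\alpha_r(x)$, or the phase $r=0$ when $R^2\ge1-\alpha$. Finally, the confidence bounds use Chebyshev's inequality and will be conservative at moderate $p$. We have not evaluated the procedure on data.

## Appendix: Theoretical results

We use the following elementary properties of $\mathrm{LM}_x$ for variables in $[0,1]$. It is continuous and nondecreasing in $x$, and it is continuous under weak convergence. It also satisfies

$$\mathrm{LM}_x(\lambda')\le\mathrm{LM}_x(\lambda)+\mathbb E(\lambda'-\lambda)_+/x.\tag{5}$$

### A.1 Results for existing methods

*Proof of Proposition 1.* Setting $\beta_j$ to zero keeps the law in $\mathcal M$ and leaves the law of $(X,\hat Y)$ unchanged. Given $(X,\hat Y)$, the outcome is normal with variance $\sigma_e^2$, and its mean moves by $X_j\beta_j$. The Kullback–Leibler divergence between the two laws of the data is therefore $n\beta_j^2/(2\sigma_e^2)$. By Pinsker's inequality,

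$$\mathbb P(P_j\le t\pi_j)\le t\,\mathbb E\pi_j+\sqrt n\,|\beta_j|/(2\sigma_e).$$

Averaging over $j$ and applying the Cauchy–Schwarz inequality proves the bound.

Now suppose that $D/p\to x>0$ in probability, and choose $x'\in(x,x/\alpha)$. With probability tending to one, the realized law lies in $\mathcal M$ and $D\le\#\{j:P_j\le\alpha x'\pi_j\}$. Taking expectations gives $x\le\alpha x'<x$, a contradiction. ∎

### A.2 Results for `CERT`

**Lemma 1.** *Assume C.1, fix $A$, and let $t=m_{2r}^{1/(2r)}$. For $l\le2r$, we have $\mathbb E\hat m_l=m_l$ and $\mathrm{Var}(\hat m_l)\le V_l(t)$.*

*Proof.* Let $\Gamma=\mathrm{Var}(U_1)$ and $Z_{cj}=\binom nc^{-1}\sum_{|I|=c}\prod_{i\in I}(U_{ij}-\beta_j)$. Expanding the products in $\hat m_l$ gives

$$\hat m_l-m_l=\sum_{c=1}^l\binom lc\frac1s\sum_{j\in A}\beta_j^{l-c}Z_{cj}.$$

The $Z_{cj}$ have mean zero and are uncorrelated for different $c$. Moreover, $\mathbb E(Z_{cj}Z_{cj'})=\binom nc^{-1}\Gamma_{jj'}^c$. The matrix with entries $\Gamma_{jj'}^c$ is a principal submatrix of $\Gamma^{\otimes c}$, so its norm is at most $\sigma^{2c}$. Hence

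$$\mathrm{Var}(\hat m_l)\le\sum_{c=1}^l\binom lc^2\binom nc^{-1}\sigma^{2c}\,s^{-2}\sum_{j\in A}\beta_j^{2(l-c)}.$$

If $l-c\le r$, Jensen's inequality bounds the inner sum by $s\,t^{2(l-c)}$. Otherwise, monotonicity of $\ell_q$ norms bounds it by $(s\,t^{2r})^{(l-c)/r}$. ∎

*Proof of Theorem 1.* Condition on the $W_j$, the offset and the tags, so that the groups are fixed. Consider one group and one order $r$. By Lemma 1 and Chebyshev's inequality, with probability at least $1-\delta'$,

$$|\hat m_l-m_l|\le e_l(t)\qquad\text{for all }l\le2r.$$

The case $l=2r$ gives $t\le\bar t$, and so $e_l(t)\le e_l(\bar t)$. For any feasible polynomial $P$, the objective in (3) is then at least $s^{-1}\sum_{j\in A}P(\beta_j)$. This is at least the fraction of $A$ with $\beta_j\in C_d$. Both certificates are therefore correct.

The total failure probability is at most $\sum_{b,r\ge1}K_b\cdot\delta2^{-b-r}/K_b=\delta$. If nothing fails, every list has FDP at most $\alpha$. ∎

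*Proof of Theorem 2.* For almost every offset, all cell boundaries have probability zero under $G$. Fix such an offset.

*Step 1: a fixed resolution.* Fix $b$. Consider a cell $B$ of positive probability and one of its groups. Then $s/p\to2^{-b}\mathbb P(W\in B)$. By C.2, which supplies uniform integrability, $m_l/\tau^l\to\mathbb E(\theta^l\mid W\in B)$ in probability for $l\le2r$.

Put $v=2r\sigma(n\delta')^{-1/2}s^{-1/(4r)}$. Since $K_b$ is bounded, the hypothesis gives $v=o_P(\tau)$. For $1\le c\le l\le2r$,

$$\binom nc\ge\Big(\frac n{2r}\Big)^c\qquad\text{and}\qquad\min\Big\{1,\ 2-\frac{l-c}r\Big\}\ge\frac c{2r}.$$

It follows that, for every $t\ge0$,

$$V_l(t)^{1/2}\le e_l(t)\le(t+v)^l-t^l.\tag{6}$$

Lemma 1 now gives $\hat m_l-m_l=o_P(\tau^l)$. If $t\ge5rv$, then (6) gives $e_{2r}(t)\le t^{2r}/2$. Therefore

$$\bar t\le\max\{5rv,\ (2|\hat m_{2r}|)^{1/(2r)}\}=O_P(\tau),$$

and $e_l(\bar t)=o_P(\tau^l)$.

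The set $C_d$ is invariant under positive scaling. So if $P\ge\mathbf 1_{C_d}$ has degree at most $2r$, then $P(\cdot/\tau)$ is feasible in (3), and its objective converges to $\mathbb E\{P(\theta)\mid W\in B\}$. The smaller certificate of the group is thus at most $\Lambda_r(G_B)+o_P(1)$, where $G_B$ is the law of $\theta$ given $W\in B$. Cells of probability zero hold $o_P(p)$ indices, and every certificate is at most one.

*Step 2: refining the grid.* Let $B_b(W)$ be the cell containing $W$. The partitions are nested and generate the Borel sets. By martingale convergence, the first $2r$ moments of $G_{B_b(W)}$ converge almost surely to those of $G_W$.

As an infimum of linear functions of these moments, $\Lambda_r$ is upper semicontinuous. Hence $\mathbb E\{\Lambda_r(G_{B_b(W)})-\Lambda_r(G_W)\}_+\to0$. By (5), $\mathrm{LM}_x\{\Lambda_r(G_{B_b(W)})\}<\alpha$ for all large $b$.

*Step 3: the selected list.* Fix such a $b$ and give each index the certificate of its group. By Step 1, the lowest fraction $x$ of these values has mean below $\alpha$ with probability tending to one. The rule then accepts every group that lies wholly within this fraction. Each group has at most $\{2^{-b}+o_P(1)\}p$ members, so $D/p\ge x-2^{-b}-o_P(1)$. Since $b$ can be arbitrarily large, the result follows. ∎

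### A.3 Least favorable effects

We use three classical facts about moments [32, 33].

**(F1)** Let $F$ have $2r$ finite moments and more than $r$ support points. If its orthogonal polynomial of degree $r$ does not vanish at zero, there is a positive quadrature rule on $r+1$ nodes, including zero, that is exact to degree $2r$. Otherwise zero is a node of the $r$-point Gauss rule, which is exact to degree $2r-1$ and underestimates the moment of order $2r$.

**(F2)** Given $h$ nodes that include zero, there is a polynomial $P\ge\mathbf 1_{C_d}$ of degree at most $2h-2$ that equals $\mathbf 1_{C_d}$ at the nodes. This is the Markov–Stieltjes polynomial.

**(F3)** If the Hankel matrix $(c_{i+j})_{i,j=0}^r$ is positive definite, then for any $c_{2r+1}$, the numbers $c_0,\dots,c_{2r+1}$ are the moments of a finitely supported positive measure.

Write $F^L$ for $F$ conditioned on $[-L,L]$. Let $\Lambda_{r,L}(F)$ be the maximum of $\min_dQ(C_d)$ over probability measures $Q$ on $[-L,L]$ that share the first $2r+1$ moments of $F^L$. Set it to zero if $F([-L,L])=0$. Since the sets $C_d$ are closed, weak compactness shows that the maximum is attained and is upper semicontinuous in these moments. In particular, $\Lambda_{r,L}(G_w)$ is measurable in $w$.

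**Lemma 2.** *Let $1\le r<\infty$ and let $F$ have $2r$ finite moments.*

*(a) The infimum defining $\Lambda_r(F)$ is attained, and $\liminf_{L\to\infty}\Lambda_{r,L}(F)\ge\Lambda_r(F)$.*

*(b) If $F$ has all moments and is determined by them, then $\Lambda_r(F)\downarrow\Lambda_\infty(F)$ as $r\to\infty$.*

*Proof.* Suppose first that $F$ has at most $r$ support points. Applying (F2) to these points and zero gives $\Lambda_r(F)=\Lambda_\infty(F)$, with the infimum attained. Both parts follow, taking $Q=F^L$ in (a).

Otherwise, let $F_r^*$ be the quadrature rule in (F1). It integrates the polynomial $P_d$ from (F2) exactly, so $\int P_d\,dF=F_r^*(C_d)$ for both signs $d$.

Let $H$ denote the Hankel matrix of the moments up to order $2r$. By (F1), $H(F)\succeq H(F_r^*)$. For $u\in(0,1)$,

$$H(F)-(1-u)H(F_r^*)\succeq uH(F)\succ0.$$

For large $L_0$, the signed measure $F|_{[-L_0,L_0]}-(1-u)F_r^*$ therefore has a positive definite Hankel matrix. By (F3), a finitely supported positive measure $\nu$ has the same moments up to order $2r+1$. Put

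$$Q=F|_{[-L_0,L_0]^c}+(1-u)F_r^*+\nu.$$

Then $Q$ is a probability measure with $Q(C_d)\ge(1-u)F_r^*(C_d)$. The difference $Q-F$ has compact support and annihilates all polynomials of degree at most $2r+1$.

Every feasible $P$ satisfies $\int P\,dF=\int P\,dQ\ge Q(C_d)$. Letting $u\to0$ shows that $P_d$ is optimal and that $\Lambda_r(F)=\min_dF_r^*(C_d)$. For large $L$, the laws $Q^L$ and $F^L$ share their first $2r+1$ moments, and $Q^L(C_d)\to Q(C_d)$. This proves (a).

For (b), the moments of $F_r^*$ converge to those of $F$, so $F_r^*\to F$ weakly. Since $C_d$ is closed, $\limsup_rF_r^*(C_d)\le F(C_d)$. By definition, $\Lambda_r$ is nonincreasing in $r$ and at least $\Lambda_\infty$. ∎

### A.4 The lower bound

**Lemma 3** (Contiguity in random-design regression). *Let $\mathbb X$ be an $n\times p$ standard normal matrix. For $i=0,1$, let $\mathbb P_i$ be the law of $(\mathbb X,y)$, where $y=\mathbb X\beta+\sigma_ig$, $g\sim N(0,I_n)$ and $\beta_j\sim\mu_{ij}$, all independently. Fix $r\ge0$ and assume the following.*

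1. *For each $j$, the laws $\mu_{0j}$ and $\mu_{1j}$ share their first $2r+1$ moments. They are supported on a common interval whose length is $O(p^{-1/2})$, uniformly in $j$.*
2. *Both $\sigma_i$ are bounded away from zero, and $\sigma_i^2+\sum_j\int z^2\,d\mu_{ij}$ does not depend on $i$.*
3. *We have $n\to\infty$ and $B_p:=p(n/p)^{2r+2}=O(1)$.*

*Then $\mathbb P_0$ and $\mathbb P_1$ are mutually contiguous. If $B_p\to0$, their total variation distance tends to zero.*

*Proof.* Condition 3 implies that $n/p\to0$.

*Step 1: interpolation.* Let $\Delta_j=\mu_{1j}-\mu_{0j}$. For $t\in[0,1]$, define $\mathbb P_t$ using the priors $\mu_{0j}+t\Delta_j$ and the noise variance $\sigma_t^2=(1-t)\sigma_0^2+t\sigma_1^2$. For an event $E$ determined by the data, put $h(t)=\mathbb P_t(E)$.

Let $x_j$ be column $j$ of $\mathbb X$. Changing $\beta_j$ to $z$ multiplies the likelihood by

$$f_j(a)=\exp\big(a\,x_j^\top g-a^2\|x_j\|^2/2\big),\qquad a=(z-\beta_j)/\sigma_t.$$

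On the support of $\Delta_j$ we have $a^2\le\kappa$, for some $\kappa=O(1/p)$. Define

$$\Psi_j=\int f_j(a)\,\Delta_j(dz),\qquad c=\sum_j\int a^2\,\Delta_j(dz).$$

Each $\Delta_j$ annihilates affine functions, so condition 2 gives $c=-(\sigma_1^2-\sigma_0^2)/\sigma_t^2$. Differentiating the product prior and the normal density yields

$$h'(t)=\mathbb E_t(\mathbf 1_E\Psi),\qquad\Psi=\sum_j\Psi_j-\frac c2\big(\|g\|^2-n\big).\tag{7}$$

Given $(\beta,g)$, the $\Psi_j$ are independent, because each depends on a different column. All bounds below are uniform in $t$.

*Step 2: the conditional mean.* The function $\ell_a(g)=\mathbb E\{f_j(a)\mid g\}$ is the density ratio of $N(0,(1+a^2)I_n)$ to $N(0,I_n)$. Gaussian integration gives

$$\mathbb E(\ell_a\ell_{a'})=(1-a^2a'^2)^{-n/2},\qquad\mathbb E\{\ell_a(\|g\|^2-n)\}=na^2,\qquad\mathbb E(\|g\|^2-n)^2=2n.$$

Write $(1-u)^{-n/2}=\sum_lb_lu^l$, where $b_1=n/2$ and $0\le b_l\le n^l$. Then $\bar\Psi=\mathbb E_t(\Psi\mid\beta,g)$ satisfies

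$$\mathbb E_t(\bar\Psi^2\mid\beta)=\sum_{l\ge1}b_l\Big(\sum_j\int a^{2l}\,d\Delta_j\Big)^2-nc^2+\frac{nc^2}2.$$

The term with $l=1$ equals $nc^2/2$ and cancels the last two terms. Therefore

$$\mathbb E_t\bar\Psi^2\le p^2\sum_{l\ge2}(n\kappa^2)^l=O(n^2/p^2)\to0.\tag{8}$$

*Step 3: the fluctuations.* For complex $a$ with $|a|\le n^{-1/2}$,

$$|f_j(a)|\le M_j:=\exp\big\{|x_j^\top g|/\sqrt n+\|x_j\|^2/(2n)\big\}.$$

By Cauchy's estimate, the Taylor coefficient of $f_j$ of order $l$ is at most $M_jn^{l/2}$ in absolute value. The measure $\Delta_j$ annihilates the terms with $l\le2r+1$. Once $n\kappa\le1/4$, this gives

$$|\Psi_j|\le2M_j\sum_{l\ge2r+2}(n\kappa)^{l/2}\le4M_j(n\kappa)^{r+1}.$$

For large $n$, the Cauchy–Schwarz inequality gives $\mathbb E(M_j^3\mid g)\le Ce^{9\|g\|^2/n}$, and the right side has bounded mean. Here and below, $C$ denotes a constant that may change. Since $M_j\ge1$,

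$$\sum_j\mathbb E_t(\Psi_j^2\mid\beta,g)\le CB_pe^{9\|g\|^2/n},\qquad\sum_j\mathbb E_t|\Psi_j|^3\le CB_p(n/p)^{r+1}\to0.\tag{9}$$

If $B_p\to0$, then (8) and (9) give $\mathbb E_t|\Psi|\to0$. The claim about total variation follows from (7).

*Step 4: contiguity.* Let $\Psi_j'=\Psi_j\mathbf 1(|\Psi_j|\le1)$ and

$$S=\mathbf 1(\|g\|^2\le2n)\sum_j\{\Psi_j'-\mathbb E_t(\Psi_j'\mid\beta,g)\}.$$

By (8) and (9), there are positive numbers $u_p\to0$ such that

$$\mathbb E_t|\Psi-S|\le\mathbb E_t|\bar\Psi|+2\sum_j\mathbb E_t|\Psi_j|^3+\Big\{\mathbb P(\|g\|^2>2n)\sum_j\mathbb E_t\Psi_j^2\Big\}^{1/2}\le u_p.$$

Given $(\beta,g)$, the variable $S$ is a sum of independent centered terms. They are bounded by $2$, and their total variance is at most $C$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ then gives $\mathbb E_te^{|S|/2}\le C_1$, where we may take $C_1\ge2e$.

Jensen's inequality, applied conditionally on $E$, gives $\mathbb E_t(\mathbf 1_E|S|)\le2h\log(C_1/h)$. The function $u\log(C_1/u)$ is increasing on $(0,2]$. Hence $\tilde h=h+u_p$ satisfies $|\tilde h'|\le3\tilde h\log(C_1/\tilde h)$, that is,

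$$\Big|\frac d{dt}\log\log\frac{C_1}{\tilde h(t)}\Big|\le3.$$

Along any sequence of events, $h(0)\to0$ if and only if $h(1)\to0$. ∎

*Proof of Theorem 3.* We may assume that $n\to\infty$, since a procedure can ignore extra labels.

*Step 1: an alternative model.* Fix an integer $L$. Let $\mathcal H$ record all the $\eta_j$, the set $J=\{j:|\theta_j|\le L\}$, and the values $\theta_j$ for $j\notin J$. Given $\mathcal H$, the $\theta_j$ with $j\in J$ are independent with laws $G^L_{\eta_j}$. For $j\in J$, we replace this law by a law $Q_j$ and define a number $\lambda_j\le\min_dQ_j(C_d)$ as follows.

- If $1\le r<\infty$, let $\lambda_j=\Lambda_{r,L}(G_{\eta_j})$ and let $Q_j$ attain this maximum.
- If $r=\infty$, let $Q_j=G^L_{\eta_j}$ and $\lambda_j=\min_dQ_j(C_d)$.
- If $r=0$, fix $q\in(\alpha,1-R^2)$ and put $\lambda_j=q$. Let $Q_j$ place mass $q$ at zero and mass $1-q$ at $m_L(\eta_j)/(1-q)$, where $m_L(w)$ is the mean of $G_w^L$.

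Put $\lambda_j=0$ for $j\notin J$. Unconditionally, the $\lambda_j$ are iid. By Lemma 2(a) and (5), there is a $u>0$ such that $\mathrm{LM}_x(\lambda_1)>\alpha+3u$ for all large $L$.

We keep $\gamma$, $\omega$ and $\mathrm{Var}(\epsilon')$ unchanged, and replace $\sigma_e^2$ by

$$\sigma_1^2=\sigma_e^2+\frac1p\sum_{j\in J}\int z^2\,d(G^L_{\eta_j}-Q_j).$$

For $r\ge1$, this equals $\sigma_e^2$. For $r=0$, it converges in probability to

$$\sigma_e^2+\mathbb E\Big[\mathbf 1(|\theta|\le L)\Big\{\theta^2-\frac{m_L(\eta)^2}{1-q}\Big\}\Big].$$

We have $G_w([-L,L])\,m_L(w)^2\le\int z^2\,dG_w$. By dominated convergence, the display tends to $(\sigma_e^2+\mathbb E\theta^2)\{1-R^2/(1-q)\}>0$ as $L\to\infty$. Fix a large $L$.

By the law of large numbers, there is a $c>0$ such that, with probability tending to one, $\mathcal H$ has three properties:

1. The lowest fraction $x$ of the $\lambda_j$ has mean above $\alpha+2u$.
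2. We have $\sigma_1^2\ge c$.
3. We have $\mathbb E(\|\beta\|^2\mid\mathcal H)+\mathrm{Var}(\epsilon)\le\bar v-c$.

For each $p$, fix a value of $\mathcal H$ that has these properties and satisfies $\mathbb P(D\ge xp\mid\mathcal H)\ge\mathbb P(D\ge xp)-o(1)$. Let $\mathbb P_0$ and $\mathbb P_1$ denote the original and alternative models given this value.

Viewed as a function of the random parameters, $\mathrm{Var}(Y)$ has the same mean under both models and has variance $O(1/p)$. The realized law therefore lies in $\mathcal M$ with $\mathbb P_1$-probability tending to one.

*Step 2: the models cannot be told apart.* Since $\gamma$ is fixed, the data are equivalent to the pairs $(X_i,\epsilon_i')$ for all units, together with

$$y_i=Y_i-\omega\epsilon_i'=X_i^\top\beta+e_i$$

for the labeled units. Everything other than the labeled pairs $(X_i,y_i)$ is independent of them and has the same law under both models. This includes any randomization used by the procedure.

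For finite $r$, Lemma 3 applies, with identical point masses as the priors for $j\notin J$. For $r=\infty$, the two models coincide. In case (a), contiguity gives $\mathbb P_1(D\ge xp)\to1$. In case (b), $\mathbb P_1(D\ge xp)\ge\mathbb P(D\ge xp)-o(1)$.

*Step 3: long lists have many errors under $\mathbb P_1$.* We use an information argument as in [34]. Let $\psi_j(\pm1)=\mathbb P_1(\beta_j\in C_{\pm1})$, so that $\psi_j(\pm1)\ge\lambda_j$. Put

$$T=\sum_{j:d_j\ne0}\big\{\psi_j(d_j)-\mathbf 1(\beta_j\in C_{d_j})\big\}.$$

If $d$ were independent of $\beta$, Hoeffding's inequality would bound the probability of $\{T\ge uxp\}$ by $\exp(-2u^2x^2p)$. The divergence of the joint law of $(\beta,d)$ from the product of its marginals is their mutual information. Comparing with the law of the data at the mean of $\beta$ gives

$$I(\beta;d)\le I(\beta;\text{data})\le\frac{n\,\mathbb E_1\|\beta-\mathbb E_1\beta\|^2}{2\sigma_1^2}=O(n).$$

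The data processing inequality, applied to the event $\{T\ge uxp\}$, yields

$$\mathbb P_1(T\ge uxp)\le\frac{I(\beta;d)+\log2}{2u^2x^2p}\to0.$$

If $D\ge xp$ and $T<uxp$, then

$$\mathrm{FDP}\ge\frac1D\sum_{j:d_j\neq0}\lambda_j-u>\alpha.$$

Therefore

$$\sup_{\mathcal M}\mathbb P(\mathrm{FDP}>\alpha)\ge\mathbb P_1(\mathrm{FDP}>\alpha)-o(1)\ge\mathbb P_1(D\ge xp)-o(1).$$

Together with Step 2, this proves both parts. ∎

### A.5 The phase diagram

*Proof of Theorem 4.* We begin with the negative statements. If $r$ is finite, then $n=O(p^{1-1/(2r+2)})$ along a subsequence. Suppose that $\alpha<\alpha_r(x)$. By continuity, choose $x'<x$ and $\alpha'$ with $\alpha<\alpha'<\alpha_r(x')$.

If $D/p\ge x-o_P(1)$, then $\mathbb P(D\ge x'p)\to1$. Theorem 3(a) gives $\sup_{\mathcal M}\mathbb P(\mathrm{FDP}>\alpha')\to1$ along the subsequence, which contradicts both notions of validity. The same argument applies when $r=\infty$.

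For the positive statement, we check C.2 when $N/p\to c\in(0,\infty]$. Let $v_p=\|\gamma\|^2+\mathrm{Var}(\epsilon')$, and let $s_N^2$ be the average of $\hat Y^2$ over the unlabeled units. Both converge in probability to $v'=\mathbb E\eta^2+\mathrm{Var}(\epsilon')$. Conditioning on the unlabeled predictions gives the representation

$$\hat\gamma=\frac{s_N^2}{v_p}\gamma+\frac{s_N}{\sqrt N}\Big(I_p-\frac{\gamma\gamma^\top}{v_p}\Big)^{1/2}\zeta,$$

where $\zeta\sim N(0,I_p)$ is independent of the parameters and of $s_N$. The matrix differs from the identity in only one direction, so

$$\frac1p\sum_j\big(W_j-\eta_j-\sqrt{v'/c}\,\zeta_j\big)^2\to0\quad\text{in probability.}$$

Thus C.2 holds at every order, with $\tau=p^{-1/2}$ and $W=\eta+\sqrt{v'/c}\,\zeta_1$. When $c=\infty$, this is $W=\eta$. Finite $c$ gives the claim in Example 2.

Condition C.1 holds on $\mathcal M$, which contains the realized law with probability tending to one. For finite $r$, Theorems 1 and 2 now apply. For $r=\infty$, almost every $G_w$ has an exponential moment and so is determined by its moments. By Lemma 2(b) and (5), $\alpha>\alpha_\infty(x)$ implies that $\alpha>\alpha_l(x)$ for some finite $l$, and we apply Theorem 2 at order $l$.

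To control $\mathbb E(\mathrm{FDP})$, run `CERT` at level $\alpha-\delta_p$ with $\delta_p\to0$. For finite $r$, let $\delta_p$ decrease slowly enough that $n\delta_p/p^{1-1/(2r)}\to\infty$. For $r=\infty$, take $\delta_p=1/\log p$. ∎
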